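\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf R}
\newcommand{\one}{\mathbf 1}
\newcommand{\mcm}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}

\title{Sinkhorn limits, one entry at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 15B48, 39A20.}
\keywords{Matrix scaling, Sinkhorn limits, finite termination.}

\begin{document}

\begin{abstract}
When alternate row and column scaling of a nonnegative matrix terminates, it is known to do so within two steps. We show that no such bound holds for individual entries. There is an integer $N$ such that, for every $L\ge3$, some positive $N\times N$ matrix, with target row and column sums depending on $L$, has an entry that becomes constant after exactly $L$ scalings. For doubly stochastic scaling, with the size allowed to grow, the proportion of such entries can be arbitrarily close to $1$. These matrices are necessarily singular: in a nonsingular matrix, an entry that becomes constant does so after at most one scaling.
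\end{abstract}

\maketitle

\section{Alternate scaling and settled entries}

Let $A$ be a nonnegative $m\times n$ matrix with no zero row or column, and let $r\in\R^m$ and $c\in\R^n$ be positive vectors. Products, quotients, and inequalities of vectors are taken coordinatewise, and $\one$ is a vector of ones. Put $x_0=\one$ and
\[
x_{k+1}=\frac{c}{A^\T x_k}\quad\text{for even $k$},\qquad
x_{k+1}=\frac{r}{Ax_k}\quad\text{for odd $k$}.
\]
The \emph{$(r,c)$-scaling} of $A$ is the sequence of matrices $A_0=A$,
\[
A_{2l+1}=\diag(x_{2l})A\diag(x_{2l+1}),\qquad
A_{2l+2}=\diag(x_{2l+2})A\diag(x_{2l+1}).
\]
The odd steps make the column sums equal to $c$, and the even steps make the row sums equal to $r$. \emph{Doubly stochastic scaling} is the case $r=c=\one$. If $A$ is positive and $\sum r_i=\sum c_j$, then the sequence converges~\cite{S}, and its limit is called the \emph{Sinkhorn limit} of $A$. The scaling \emph{terminates} if the sequence is eventually constant.

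We say that the $(i,j)$ entry \emph{settles at step $L$} if $L$ is the least integer such that $A_k(i,j)=A_L(i,j)$ for all $k\ge L$. An entry of a positive matrix can settle although the scaling never terminates. For example, the doubly stochastic scaling of
\begin{equation}\label{example}
A=\begin{pmatrix}
42&42&42&186&6\\ 56&8&56&56&8\\ 21&21&3&21&3\\ 31&7&7&7&1\\ 18&18&18&18&18
\end{pmatrix}
\end{equation}
does not terminate, but $A_k(5,5)=1/2$ for all $k\ge1$. This is explained in Section~\ref{closed}.

Nathanson~\cite{N1} showed that a terminating doubly stochastic scaling of a $2\times2$ matrix takes at most two steps. Ekhad and Zeilberger~\cite{EZ} and Nathanson~\cite{N2} found larger matrices whose scaling terminates, and Nathanson asked whether the number of steps is bounded in terms of the size. Cohen and Nathanson~\cite{CN} proved that it is at most two, for all sizes and all $r$ and $c$. This two-step theorem also appears in an earlier preprint of Reffel~\cite{R}. Single entries of the limit have been studied as algebraic numbers~\cite{RW}, but we know of no earlier work on the step at which they are reached.

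We determine here whether the two-step theorem holds entry by entry. For nonsingular square matrices it does, with the bound $1$ (Theorem~\ref{nonsingular}). In general it does not, and there is not even a bound in terms of the size: for one fixed $N$, every $L\ge 3$ is the settling step of an entry of a positive $N\times N$ matrix, with $r=c$ depending on $L$ (Theorem~\ref{fixed}). Moreover, if the size may grow, then under doubly stochastic scaling all but an arbitrarily small proportion of the entries can settle at step $L$ (Theorem~\ref{ds}). So the hypothesis of the two-step theorem, that all entries settle, cannot be relaxed to any smaller proportion. We do not compute $N$, and we leave open whether one size suffices for doubly stochastic scaling.

The construction starts from the place where the proof in~\cite{CN} uses positivity. Let $G$ be symmetric, and consider orbits of the map $x\mapsto r/(Gx)$. If $Gx=Gx'$, and if $r/x$ and $r/x'$ lie in the image of $G$, then the orthogonality of kernel and image gives
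\[
\sum_i r_i\frac{(x_i-x_i')^2}{x_ix_i'}=0.
\]
Hence two positive orbits cannot merge late. A positive orbit can, however, merge with an orbit that has negative coordinates. We construct an orbit in closed form whose first coordinate is always $1$ and which is positive only from a certain time on. We then construct a long positive orbit that joins it at exactly that time.

\section{Nonsingular matrices}

The next proof is a standard Noetherian argument for orbits of invertible maps; see~\cite{BGT} for this circle of ideas.

\begin{theorem}\label{nonsingular}
Let $A$ be a nonsingular nonnegative $n\times n$ matrix, and let $r$ and $c$ be positive vectors. If an entry settles at step $L$ in the $(r,c)$-scaling of $A$, then $L\le1$.
\end{theorem}

\begin{proof}
Put $p_l=x_{2l}$. Because $A$ is invertible, there is a rational map $F$, whose denominators do not vanish at $p_1,p_2,\ldots$, such that $F(p_l)=p_{l-1}$. Let $I_l$ be the ideal of polynomials that vanish at $p_k$ for all $k\ge l$. These ideals increase, so $I_l=I_{l+1}$ for all large $l$.

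Suppose that $l\ge1$ and $I_l=I_{l+1}$. If $f\in I_l$, then the numerator of $f\circ F$ lies in $I_{l+1}=I_l$, and so $f(p_{l-1})=0$. Thus $I_{l-1}=I_l$, and all the ideals are equal.

The $(i,j)$ entries of $A_{2l+2}-A_{2l+1}$ and $A_{2l+3}-A_{2l+2}$ are the values at $p_l$ of two rational functions whose denominators do not vanish at positive vectors. If these values are zero for all large $l$, then they are zero for all $l\ge0$.
\end{proof}

\section{Orbits in closed form}\label{closed}

Fix $q\in(0,1)$. For a nonzero rational function $h$, or a vector of such functions, define
\[
h^*(z)=1/h(qz).
\]
If $Bu=mu^*$, then $u(z),u(qz),u(q^2z),\ldots$ is an orbit of $x\mapsto m/(Bx)$. Let $\mcm$ be the multiplicative group generated by the functions $(1+\alpha z)/(1+\beta z)$ with $\alpha,\beta>0$. The operation $*$ permutes $\mcm$.

\begin{lemma}\label{base}
Let $h_1,\ldots,h_p\in\mcm$, with repetitions allowed. There is an integer $n\ge p$ such that, for every $R>0$, there exist a positive nonsingular symmetric $n\times n$ matrix $B$, a positive vector $m$, and a vector $u$ of rational functions, finite and positive on $[0,R]$, with
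\[
Bu=mu^*\qquad\text{and}\qquad u_j=h_j\quad\text{for } j\le p.
\]
If $q$ and the zeros and poles of the $h_j$ are rational, then $m$ can be chosen rational.
\end{lemma}

\begin{proof}
Let $\alpha_1>0>\alpha_2$ and $\ell_i(z)=1+\alpha_iz$, and write $i'=3-i$. Since $q\alpha_1$ and $q\alpha_2$ are distinct points of $(\alpha_2,\alpha_1)$, there is a positive nonsingular row stochastic $2\times2$ matrix $P$ with $\sum_jP_{ij}\ell_j(z)=\ell_{i'}(qz)$. Choose a positive vector $\pi$ such that $P_0=\diag(\pi)P$ is symmetric. The four functions $v_{ij}(z)=\ell_i(z)/\ell_{j'}(qz)$ satisfy
\[
\sum_{k,l}P_{ik}P_{jl}v_{kl}(z)
=\ell_{i'}(qz)\,\frac{\ell_{j'}(q^2z)}{\ell_1(qz)\ell_2(qz)}=v_{ij}^*(z).
\]
They also satisfy $\nu\cdot v=1$, where $\nu_{ij}=P_{ji}/2$. For small $\delta>0$, the matrix
\[
B=\begin{pmatrix}P_0\otimes P_0-\delta\nu\nu^\T&\delta\nu\\ \delta\nu^\T&1-\delta\end{pmatrix}
\]
is positive and nonsingular, and $Bu=mu^*$ for $u=(v,1)$ and $m=(\pi\otimes\pi,1)$.

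Let $0<\gamma<1/R$. The choices $(\alpha_1,\alpha_2)=(\alpha,-\gamma)$ and $(\beta/q,-q\gamma)$ give vectors $u$ that are positive on $[0,R]$ and contain, respectively, the coordinates
\[
\frac{1+\alpha z}{1-q\gamma z}\qquad\text{and}\qquad\frac{1-q\gamma z}{1+\beta z}.
\]
Write each $h_j$ as a nonempty product of generators of $\mcm$, take these two triples $(B,m,u)$ for each factor, and form the Kronecker product of all the triples. Every one of the vectors $u$ has a coordinate equal to $1$, so the $h_j$ occur as distinct coordinates of the product. The size does not depend on $R$. In the rational case, choose all parameters rational.
\end{proof}

Take $\alpha_1=1$, $\alpha_2=-1$, $q=1/3$, $\pi=\one$, and $\delta=1/2$ in the first paragraph of the proof. Up to column factors, the matrix~\eqref{example} is $\diag(u(3/5))B$. Its stated properties follow because $u_5=1$ and $u_1$ is injective.

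We use P\'olya's theorem~\cite[\S2.24]{HLP} in two variables: if a real form $p(X,Y)$ is positive for $X,Y\ge0$, $(X,Y)\ne(0,0)$, then $(X+Y)^Dp(X,Y)$ has positive coefficients for all large $D$. For a finite set $S$ of positive numbers, let $V_S$ be the real span of $1$ and the functions $\psi_\beta=z/(1+\beta z)$ with $\beta\in S$.

\begin{lemma}\label{span}
\textup{(a)} A real rational function that has only negative poles, and is finite and positive on $[0,\infty]$, is a positive linear combination of elements of $\mcm$.

\textup{(b)} There are finitely many $h\in\mcm$ that span $V_S$ and for which the exterior products $h\wedge h^*$ span $\bigwedge^2V_S$.

If $q$, the poles in \textup{(a)}, and the set $S$ are rational, then these elements of $\mcm$ can be chosen with rational zeros and poles.
\end{lemma}

\begin{proof}
(a) Write the function as $p(z)/\prod_{l=1}^d(1+\beta_lz)$. The homogenization of $p$ in degree $d$ is positive on the closed quadrant, apart from the origin, and hence on a slightly larger cone. So, for a small rational $\alpha>0$ and a large rational $\beta$, the form of degree $d$ that expresses $p$ in terms of $X=1+\alpha z$ and $Y=1+\beta z$ satisfies P\'olya's hypothesis. Expand $(X+Y)^Dp$, and divide by $(X+Y)^D\prod_l(1+\beta_lz)$.

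(b) For $\beta\le\beta'$ in $S$, put $b=\beta'/q-\beta>0$ and $h=(1+\beta'z/q)/(1+\beta z)$. Then $h=1+b\psi_\beta$ and $h^*=1-qb\psi_{\beta'}$, so
\[
h\wedge h^*=-b\,(1\wedge\psi_\beta)-qb\,(1\wedge\psi_{\beta'})-qb^2\,(\psi_\beta\wedge\psi_{\beta'}).
\]
The pairs $\beta=\beta'$ give all $1\wedge\psi_\beta$, and the other pairs then give all $\psi_\beta\wedge\psi_{\beta'}$. Include also $h=1$.
\end{proof}

\section{Switches}

A \emph{switch} consists of numbers $q\in(0,1)$ and $z_0>0$, a positive vector $\mu\in\R^d$ with $d\ge5$, a positive symmetric $d\times d$ matrix $Q$, and a vector $t$ of $d$ nonzero real rational functions. With
\[
g=\mu t^*-Qt\qquad\text{and}\qquad z_k=q^{-k}z_0,
\]
we require the following.
\begin{enumerate}
\item[(S1)] The vectors $t$ and $g$ are finite at $0$ and $\infty$ and have only simple real poles, and $g$ is finite and positive on $[0,\infty]$.
\item[(S2)] The vector $t$ has exactly two positive poles. Their residue vectors $e^1$ and $e^2$ have supports $\{1,2\}$ and $\{3,4\}$, and $e^1\cdot g=e^2\cdot g=0$.
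\item[(S3)] The vectors $t(z_{-1})$ and $t(z_0)$ are finite, $t(z_{-1})>0$, and $t_5(z_0)<0$.
\end{enumerate}
The switch \emph{has depth $K$} if there are positive vectors $y^{(0)},\ldots,y^{(K+1)}$ such that
\begin{equation}\label{depth}
y^{(k-1)}=\frac{\mu}{Qy^{(k)}+g(z_k)}\quad(1\le k\le K+1),\qquad Qy^{(0)}=Qt(z_0).
\end{equation}
It is \emph{rational} if $q$, $\mu$, $Q$, and the coefficients, zeros, and poles of the $t_i$ are rational.

The index $k$ counts steps into the past. The recurrence in~\eqref{depth} is a scaling iteration with an external input $g$. It is also solved by the vectors $t(z_k)$, and the two solutions merge at $k=-1$. The next lemma supplies the input from additional rows and columns.

\begin{lemma}\label{couple}
For every switch there is an integer $N$ with the following property. If the switch has depth $K$ and if $\rho<1$, then there are a positive $N\times N$ matrix $A$ and a positive vector $r$, with $r_1>\rho\sum_ir_i$, such that the $(1,1)$ entry settles at step $K+2$ in the $(r,r)$-scaling of $A$. If the switch is rational, then $r$ can be chosen rational.
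\end{lemma}

\begin{proof}
By Lemma~\ref{span}(a), we can write $g_i=\sum_jC_{ij}h_j^*$, where $h_j\in\mcm$ and $C$ is a nonnegative matrix with no zero row. By (S2), $g_2$ is a multiple of $g_1$ and $g_4$ is a multiple of $g_3$, so we can arrange that $C^\T e^1=C^\T e^2=0$. By first subtracting a small constant from $g_5$, we can also arrange that $h_1=1$ and that $C_{51}$ is the only nonzero entry in the first column of $C$.

Choose $S$ so that $V_S$ contains the $g_i$, and also the $t_i$ with their principal parts at the positive poles removed. By (S2), the coordinates of $C^\T t$ lie in $V_S$, and
\[
\Omega=\sum_it_i\wedge g_i\in{\textstyle\bigwedge^2}V_S.
\]
Append the functions of Lemma~\ref{span}(b) to the list $(h_j)$, and apply Lemma~\ref{base} with $R=z_K$. Pad $C$ with zero columns, so that $g=Cu^*$. The number $N=n+d$ does not depend on $K$ or $\rho$. Since $u_1=1$, we may add the same large integer to $B_{11}$ and $m_1$. We do this so that $B$ remains nonsingular and $m_1>\rho\sum_jm_j$.

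Choose $\kappa\in\R^n$ with $\sum_j\kappa_j\,u_j\wedge u_j^*=-\Omega$. For small $\delta$, put
\[
m'=m+\delta\kappa,\qquad H=\diag(m')^{-1}C^\T,\qquad \hat u=u+\delta Ht.
\]
The symmetry of $B$ gives $\sum_jm_j\,u_j\wedge u_j^*=0$, and therefore
\begin{equation}\label{wedge}
\sum_j\hat u_j\wedge m_j'u_j^*=-\delta\Omega+\delta\Omega=0.
\end{equation}
The span of the $u_j$ contains $V_S$ and all $u_j^*$. Let $\varphi$ be a column vector listing a basis of this span, and write $\hat u=U\varphi$ and $m'u^*=W\varphi$. For small $\delta$, the matrix $U$ has the left inverse $U^+=(U^\T U)^{-1}U^\T$. The matrix $E=W-BU$ vanishes at $\delta=0$, and $U^\T E$ is symmetric by~\eqref{wedge}. Hence
\[
B'=B+EU^++(EU^+)^\T-(U^+)^\T U^\T EU^+
\]
is symmetric, is smooth in $\delta$, equals $B$ at $\delta=0$, and satisfies $B'\hat u=m'u^*$. For small $\delta>0$, define the positive symmetric matrix and positive vector
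\[
G=\begin{pmatrix}B'&\delta B'H\\ \delta H^\T B'&\delta Q+\delta^2H^\T B'H\end{pmatrix},
\qquad r=\begin{pmatrix}m'\\ \delta\mu\end{pmatrix}.
\]
For vectors $x^{(k)}=(u^{(k)},t^{(k)})$, the equation $r/x^{(k-1)}=Gx^{(k)}$ is equivalent to
\begin{equation}\label{orbit}
\frac{m'}{u^{(k-1)}}=B'\bigl(u^{(k)}+\delta Ht^{(k)}\bigr),\qquad
\frac{\mu}{t^{(k-1)}}=Qt^{(k)}+C\frac{\one}{u^{(k-1)}}.
\end{equation}
In particular, $G(u,t)=r\,(u,t)^*$ identically. Put $x^{(k)}=(u(z_k),t(z_k))$ for $k\le-1$. These vectors are positive, by (S3) and induction, and their first coordinates equal $1$.

We extend this orbit to $k=0,\ldots,K$ by positive vectors. Take as unknowns $u^{(k)}\in\R^n$ and $\zeta^{(k)}\in\image(Q)$, and put
\[
t^{(k)}=\mu\big/\bigl(\zeta^{(k)}+C(\one/u^{(k)})\bigr).
\]
The second equation in~\eqref{orbit} becomes $Qt^{(k)}=\zeta^{(k-1)}$, where $\zeta^{(-1)}=Qt(z_0)$. At $\delta=0$, equations~\eqref{depth} provide the solution $u^{(k)}=u(z_k)$, $\zeta^{(k)}=Qy^{(k+1)}$, for which $t^{(k)}=y^{(k)}$. The Jacobian of the system at this solution is block triangular. Its diagonal blocks are $B$ and the restrictions to $\image(Q)$ of maps $-QD$, with $D$ a positive diagonal matrix. If $\zeta\in\image(Q)$ and $QD\zeta=0$, then $\zeta\cdot D\zeta=0$, and so $\zeta=0$. The implicit function theorem therefore gives a solution with all $x^{(k)}$ positive for small $\delta>0$.

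Both $x^{(0)}$ and $(u(z_0),t(z_0))$ satisfy~\eqref{orbit} with $k=0$, and $B'$ is nonsingular. It follows that
\[
u^{(0)}_1=1-\frac{\delta C_{51}}{m_1'}\bigl(t^{(0)}_5-t_5(z_0)\bigr)<1.
\]
Let $A=\diag(x^{(K)})G$. For $l\ge1$ we have
\[
A_l(1,1)=G_{11}\,x_1^{(K-l+1)}x_1^{(K-l)}.
\]
This equals $G_{11}$ for $l\ge K+2$, and is smaller for $l=K+1$.

If the switch is rational, then $m$ can be chosen rational, $\kappa$ is subject only to a rational linear system, and $\delta$ can be chosen rational.
\end{proof}

\section{Construction of a switch}

We first deform a signed sequence of vectors into its own shift by finitely many rational moves. We then place the moves at widely separated scales of $z$, in the manner of Viro's patchworking~\cite{V}. This keeps all zeros and poles real.

Call a real rational function \emph{monotone} if it has the form $c+\sum_lc_l/(x-\rho_l)$, where the $\rho_l$ are real and the $c_l$ have a common sign. If such a function is nonconstant, then its imaginary part vanishes only on the real axis, and its derivative does not vanish there. So its zeros are real and simple. If also $c\ne0$, then its reciprocal is monotone with the opposite sign.

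\begin{lemma}\label{switch}
There is a switch with $d=6$ that has depth $K$ for every $K$.
\end{lemma}

\begin{proof}
Let $s=(0,1,0,1,0,2)$. For $t,w\in\R^6$ and $Y,Z\in\R$, define
\begin{align*}
\Psi(t)&=(\one\cdot t,\ s\cdot t),& \Phi(w)&=(w_2-w_1,\ 2w_3-w_4),\\
\eta(Y,Z)&=Y(\one+s)+Z\one,& \Gamma(w)&=w-\eta(\Phi(w)).
\end{align*}
The positive matrix $Q^\circ=(1+s_i+s_j)$ satisfies $Q^\circ t=\eta(\Psi(t))$. Call $w$ \emph{good} if $\Gamma(w)>0$. The good vectors form an open convex cone.

We shall choose a square $\Theta$, a small number $\tau$, a small number $\eps$, and a large integer $\Lambda$, in this order.

\medskip
\emph{Step 1. Pairs.}
We construct pairs $(w,t)$ such that $\Phi(w)=\Psi(t)$ and both $w$ and $\one/t$ are good. Begin with
\[
w^-=(30,10,10,10,5,5),\qquad t^-=(-4,7,-1,1,-24,1),
\]
for which $\Phi(w^-)=\Psi(t^-)=(-20,10)$. Let $\chi=x/(x-1)$ for $x\in[0,\infty]$, so that $\chi$ passes from $0$ to $1$ through $\infty$. Perform the following two moves in succession:
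\begin{align*}
\text{I:}&\quad\text{add } -40\chi\one \text{ to } w, \text{ and } 40\chi\,(1,-1,0,0,0,0)\text{ to } t;\\
\text{II:}&\quad\text{add } 200\chi s \text{ to } w, \text{ and } 200\chi\,(0,0,2,-1,0,0)\text{ to } t.
\end{align*}
They preserve the equations $\Phi(w)=\Psi(t)$ and $\Gamma(w)=(40,40,20,40,15,55)$, and they end at
\[
w^+=(-10,170,-30,170,-35,365),\qquad t^+=(36,-33,399,-199,-24,1).
\]
The reciprocal of each moving coordinate is bounded and monotone on $[0,\infty]$, and vanishes only at $x=1$.

The vector $v=\one/t$ is good throughout. To see this, let $(Y,Z)=\Phi(v)$. In move I we have $Y<1/2$ and $Z=-3$, so $\eta_i(Y,Z)<-1\le v_i$. In move II we have $Y=-23/396$, $v_3\le1/399$, and $v_4\ge-1/199$. Hence $\eta_i(Y,Z)\le Y+Z<-1/24\le v_i$ for $i\ne3$, and $\Gamma_3(v)=v_4-v_3-Y>0$.

Next let $w^0=(-2,\frac5{32},-\frac52,\frac5{32},-1,\omega)$, where $\omega>\frac{21}{16}$ is determined by $1/(\omega-\frac{21}{16})-1/\omega=\frac{27}5$. Then $\Gamma(w^0)=(1,1,\frac12,1,2,\omega-\frac{21}{16})$, and
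\[
\frac{\one}{\Gamma(w^0)}-\frac{\one}{w^0}
=\Bigl(\frac32,-\frac{27}5,\frac{12}5,-\frac{27}5,\frac32,\frac{27}5\Bigr)\in\ker\Psi.
\]
For small $\theta\in\R^2$, let $w^\theta$ agree with $w^0$ in the first four coordinates and satisfy $\Psi(\one/w^\theta)=\Psi(\one/w^0)+\theta$. The map
\[
\Delta(\theta)=\Psi\bigl(\one/\Gamma(w^\theta)-\one/w^\theta\bigr)
\]
vanishes at $0$. Its derivative there is invertible, because $\Gamma_i(w^0)^2\ne(w_i^0)^2$ for $i=5,6$. Fix a closed square $\Theta$, centered at $0$ and with sides parallel to the axes, on which $w^\theta$ is good and $\Delta$ is a diffeomorphism. By Brouwer degree, every continuous map $\Theta\to\R^2$ sufficiently close to $\Delta$ has a zero.

Let $W(\sigma)$, $0\le\sigma\le3$, be the piecewise linear path with values $w^+$, $w^0$, $\one/t^-$, $0$ at $\sigma=0,1,2,3$. For $\sigma<3$ it is good and has signs $(-,+,-,+,-,+)$. If $t$ has signs $(+,-,+,-,-,+)$, then $\one/t$ is good provided that
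\begin{equation}\label{good}
\frac1{|t_1|}+\frac1{|t_2|}>\frac2{|t_3|}+\frac1{|t_4|}+\frac1{|t_5|}.
\end{equation}
Indeed, for $v=\one/t$ this says that $Y+Z<v_5<0$; also $Y<0$, and always $\Gamma_2=\Gamma_1$ and $\Gamma_4=2\Gamma_3$. Both $t^+$ and $t^\infty=(1,-4,7,-8,-2,6)$ have these signs and satisfy~\eqref{good}, and $\Psi(t^\infty)=0$.

Choose a continuous path $T$ from $t^+$ to $t^\infty$ with $\Psi(T(\sigma))=\Phi(W(\sigma))$. Modify it continuously, away from its endpoints, in two ways that preserve $\Psi$. First add a large multiple of $t^\infty$, so that $T$ has the signs of $t^\infty$ throughout. Then transfer most of its first coordinate to its third coordinate, so that~\eqref{good} holds throughout. In the second operation we can make $\tau=T_1(1)$ as small as we please, with the other coordinates of $T(1)$ bounded away from zero. For small $\tau$,
\begin{equation}\label{tau}
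\Gamma(\one/T(1))\ge\one/(2\tau).
\end{equation}
Our pairs are those of moves I and II, the pairs $(W(\sigma),T(\sigma))$ with $0\le\sigma\le3-\eps$, and the pairs $(w^\theta,T(1))$ with $\theta\in\Theta$.

\medskip
\emph{Step 2. Arrays.}
An \emph{array} is a sequence $(t[k])_{k\in\mathbf Z}$ in $(\R\setminus\{0\})^6$ such that
\[
\Psi(t[k])=\Phi(w[k]),\qquad\text{where } w[k]=\eps/t[k-1].
\]
Thus $\Gamma(w[k])=w[k]-Q^\circ t[k]$. The array is \emph{good} if every $w[k]$ is good. The first four coordinates of the vectors $t[k]$, which we call \emph{free}, determine the others: at each index,
\begin{equation}\label{fill}
\begin{aligned}
t_6&=w_3-\tfrac12(w_4+t_2+t_4),\\
t_5&=w_2-w_1-w_3-t_1-t_3+\tfrac12(w_4-t_2-t_4).
\end{aligned}
\end{equation}

To each pair $(w,t)$ of Step 1 we attach the array with $t[0]=\eps/w$ and $t[1]=t$, and with the following other free coordinates. For $k\ge2$, those of $t[k]$ are those of $T(3-\eps)$. For $k\le0$, the first four coordinates of $w[k]$ are
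\[
(30,\ 30+Y,\ 5+Z/2,\ 10),\qquad
(Y,Z)=\begin{cases}\Psi(\eps/w)&\text{if }k=0,\\ \Psi(\eps/w^-)&\text{if }k<0.\end{cases}
\]

These arrays are good when $\eps$ is small. Step 1 deals with $w[1]$ and $w[2]$. For $k\ge2$, the vector $t[k]$ tends to $t^\infty$ uniformly as $\eps\to0$, so $w[k+1]$ is good. For $k\le0$ we have $(Y,Z)=\beta(-20,10)+O(\eps)$ with $0\le\beta\le1$, and so $\eta(Y,Z)\le O(\eps)$. Also $\Psi(t[k-1])=\Psi(\eps/w^-)$, which gives
\[
\frac1{w_6[k]}=\frac14-\frac1{2w_2[k]},\qquad
\frac1{w_5[k]}=\frac1{w_6[k]}+\frac1{10}-\frac1{w_3[k]}.
\]
Both numbers lie within $O(\eps)$ of $[\frac1{10},\frac7{30}]$. Hence all coordinates of $w[k]$ exceed $4$, and $w[k]$ is good.

Only the twelve free coordinates with $k\in\{-1,0,1\}$ vary, and the good arrays form an open set in these coordinates. Replace the path of arrays attached to $(W(\sigma),T(\sigma))$ by a polygon in this open set with edges parallel to the axes, keeping the points $\sigma=0,1,3-\eps$ as vertices. At the vertex $\sigma=1$, insert a detour to the array attached to $(w^\theta,T(1))$ and back. Since $\theta_1$ changes only the free coordinate $t_2[-1]$, and $\theta_2$ only $t_3[-1]$, the detour has four edges. Regard each edge as a move in which one free coordinate has the form $(a+bx)/(1+x)$, with $x\in[0,\infty]$.

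Number the moves $0,\ldots,M-1$ as follows: move I, a constant move, move II, and then the edges. A comparison of free coordinates shows that $t[k]$ at the end of the last move equals $t[k+1]$ at the beginning of the first. Every move has these properties:
\begin{enumerate}
\item[(M1)] Each $t_i[k]$ is a rational function of $x$, finite and nonzero at $0$ and $\infty$, with simple real zeros and poles. Positive ones occur only at $x=1$ in moves I and II, where the moving coordinates of $t[0]$ have zeros and those of $t[1]$ have poles.
\item[(M2)] Each $\Gamma(w[k])$ is finite and positive on $[0,\infty]$.
\item[(M3)] In either equation of~\eqref{fill}, no zero of the left side is a pole of a term on the right side.
\end{enumerate}
Along an edge this is clear, because all the functions at a given index are affine functions of one M\"obius function. In moves I and II it remains to check (M3) and that the zeros and poles are real and simple.

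At $k=0$, the moving coordinates of $t$ are M\"obius functions, monotone with a common sign. Their only zero is $x=1$, where $w[0]$ is finite. It follows that $w_2[0]$ and $w_3[0]$, and hence also $t_2[-1]$ and $t_3[-1]$, are monotone with a common sign. At $k=-1$, up to additive constants, $t_6=-t_2/2$ and $t_5=-t_2/2-t_3$. At $k=1$, both $t_5$ and $t_6$ are constant. At $k=2$, they are affine functions of $w_2-w_1$ in move I and of $2w_3-w_4$ in move II. In each of these sums the terms are monotone with a common sign, so the sum is monotone and no pole cancels. At the other indices $t[k]$ is constant.

For $n=kM+j$ with $0\le j<M$, let $t^{[n]}(x)$ be the vector $t[k]$ during move $j$. Then $t^{[n]}(\infty)=t^{[n+1]}(0)$ for all $n\in\mathbf Z$, and $t^{[n]}$ is constant for $|n|\ge3M$.

\medskip
\emph{Step 3. Rational functions.}
Put $q=\Lambda^{-M}$, $b_1=1$, $b_2=\Lambda^2$, and $p_j=b_j/q$. Limits are taken as $\Lambda\to\infty$ with $\theta$ converging in $\Theta$, so that the conclusions hold uniformly in $\theta$. For $i\le4$, define
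\[
t_i(z)=t_i^{[-3M]}\prod_{n}\frac{t_i^{[n]}(z/\Lambda^n)}{t_i^{[n]}(0)}.
\]
Then
\begin{equation}\label{profile}
t_i(\Lambda^nx)\longrightarrow t_i^{[n]}(x)
\end{equation}
for every $n$, locally uniformly outside a finite set. The zeros and poles of $t_i$ are real and simple. The positive zeros are $b_1$, for every $i$, and $b_2$, for $i=2,4$. The positive pole is $p_1$ for $i=1,2$ and $p_2$ for $i=3,4$.

The quotient $t_4/t_3$ tends to $1/2$ at both $qb_1$ and $qb_2$. Multiply $t_4$ by $(q\Lambda+\lambda z)/(q\Lambda+z)$, with $\lambda$ chosen to make these two values equal. This is a linear equation for $\lambda$, and $\lambda\to1$. The preceding assertions remain true, because the new factor lies at a scale of the constant move.

Given $\mu_i$, put $w_i=\mu_it_i^*$. Let $e_i^j$ and $f_i^j$ be the residues of $t_i$ and $w_i$ at $p_j$, each divided by $p_j$, and put $e_5^j=e_6^j=0$. If $\mu_i\to\eps$, then
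\begin{equation}\label{residues}
\begin{aligned}
e^1&\to40\,(1,-1,0,0,0,0),& f_i^1&\to-40,\\
e^2&\to200\,(0,0,2,-1,0,0),& f_i^2&\to200s_i.
\end{aligned}
\end{equation}
Take $\mu_1=\eps$, and determine $\mu_2$, $\mu_4/\mu_3$, and $\mu_3$ successively by
\begin{equation}\label{weights}
e^1\cdot w(b_1)=0,\qquad e^2\cdot w(b_1)=0,\qquad e^1\cdot f^2=e^2\cdot f^1.
\end{equation}
When $\mu_1=\dots=\mu_4=\eps$, these equations hold in the limit, where they read $40(30-30)=0$, $200(10-10)=0$, and $-8000=-8000$. So the solution satisfies $\mu_i\to\eps$. By the choice of $\lambda$, also $e^2\cdot w(b_2)=0$.

Now define $t_6$, $\mu_6$, $t_5$, $\mu_5$, in this order, by
\begin{equation}\label{exact}
\begin{aligned}
400\,t_6&=e^2\cdot w-\sum_{i\le4}f_i^2t_i,& f_6^2&=400,\\
-40\,t_5&=e^1\cdot w-\sum_{i\ne5}f_i^1t_i,& f_5^1&=-40.
\end{aligned}
\end{equation}
The argument that follows applies first to $t_6$ and then to $t_5$. By~\eqref{weights} and the choice of $\lambda$, these functions have no pole at $p_1$ or $p_2$, and $t_6(b_1)=t_6(b_2)=t_5(b_1)=0$. In the limit, \eqref{exact} becomes~\eqref{fill}, and so~\eqref{profile} holds for $i=5,6$.

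Fix a large $R$. All poles lie in the annuli $1/R<|z|/\Lambda^n<R$ with $|n|\le3M$. On each component of their complement in the Riemann sphere, the maximum principle shows that $t_i$ is close to a nonzero constant $t_i^{[n]}(0)$. On the $n$th annulus, multiply $t_i(\Lambda^nx)$ by $\prod(x-\rho)$. Here $\Lambda^n\rho$ runs over the distinct negative poles, in that annulus, of the functions on the right side of the corresponding equation in~\eqref{fill}; the two points contributed by the factor containing $\lambda$ are counted even if $\lambda=1$. The numbers $\rho$ have distinct limits. The product is holomorphic, and by (M1) and (M3) it converges to a function with simple real zeros. By Hurwitz's theorem and symmetry under complex conjugation, its own zeros are simple and real.

Thus $t_5$ and $t_6$ have simple real zeros, and no positive zeros other than those already listed. It also follows that $\mu_5,\mu_6\to\eps$, and that~\eqref{residues} holds for all $i$.

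Let $E$ and $F$ be the $6\times2$ matrices with columns $e^j$ and $f^j$. Equations~\eqref{exact} say that $E^\T w=F^\T t$. The matrix $J=E^\T F$ is symmetric by~\eqref{weights}, and it has a nonsingular limit by~\eqref{residues}. Put
\[
Q=FJ^{-1}F^\T,\qquad g=w-Qt.
\]
Then $QE=F$, so $g$ has no positive pole, and $E^\T g=0$. The symmetric matrix $Q^\circ$ has image spanned by $\one$ and $s$, and it maps the limit of $E$ to the limit of $F$. Hence $Q\to Q^\circ$, and $Q$ is positive for large $\Lambda$. Moreover, $g(\Lambda^nx)\to\Gamma(\eps/t^{[n-M]}(x))$. Apply the maximum principle near $p_1$ and $p_2$, and outside the annuli. Together with (M2), it shows that $g$ is positive on $[0,\infty]$. This proves (S1) and (S2).

\medskip
\emph{Step 4. The positive solution.}
Let $j$ be the number of the move that begins at the array attached to $(w^\theta,T(1))$, and put $z_0=\Lambda^{j-1/2}$. Then $t(z_k)$ and $g(z_k)$ tend to the vectors $t[k]$ and $\Gamma(w[k])$ of that array. This gives (S3).

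Given $K\ge1$, put $y^{(K+1)}=\one$, and define $y^{(K)},\ldots,y^{(0)}$ by the recurrence in~\eqref{depth}. These vectors are positive and continuous in $\theta$. By~\eqref{tau}, for large $\Lambda$,
\[
y^{(1)}\le\mu/g(z_2)\le3\tau\one.
\]
Therefore $y^{(0)}/\eps=\one/\Gamma(w^\theta)+O(\tau)+o(1)$, and
\[
\eps^{-1}\diag\bigl(-\tfrac1{40},\tfrac1{200}\bigr)F^\T\bigl(y^{(0)}-t(z_0)\bigr)=\Delta(\theta)+O(\tau)+o(1).
\]
The implied constant depends only on $\Theta$, and both error terms are uniform in $K$ and $\theta$. Fix $\tau$, then $\eps$, and then $\Lambda$, so that the left side has a zero $\theta_K\in\Theta$ for every $K$. At this zero, $Qy^{(0)}=Qt(z_0)$.

For fixed $k$, the vectors $y^{(k)}\le\mu/g(z_{k+1})$ remain bounded as $K\to\infty$. Pass to a subsequence on which $\theta_K$ and every $y^{(k)}$ converge. The limits satisfy~\eqref{depth} for all $K$, and the recurrence shows that they are positive.
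\end{proof}

\begin{lemma}\label{rational}
For every $K$ there is a rational switch of depth $K$.
\end{lemma}

\begin{proof}
We perturb the switch just constructed, in which $q$, $b_j$, and $p_j$ are already rational. The functions $t_1,\ldots,t_4$ are determined by their values at $0$ and by the negative poles of the $t_i$ and $w_i$, $i\le4$. Move these numbers to nearby rational numbers, moving equal poles equally. Then solve again for $\lambda$, for $\mu_2,\mu_3,\mu_4$ with a rational $\mu_1$ near $\eps$, and for $t_6$. The results are defined over $\mathbf Q$ and are close to the old ones. Over the common denominator used in Step 3, the numerator of $t_6$ is $(z-b_1)(z-b_2)P(z)$, where $P\in\mathbf Q[z]$ still has simple negative zeros.

The polynomials of degree $\deg P$ with simple negative zeros form an open set, in which those that split over $\mathbf Q$ are dense. So $P$ lies near the center of a small simplex whose $D=\deg P+2$ vertices split over $\mathbf Q$, and its barycentric coordinates are rational. This expresses $t_6$ as a sum of $D$ functions, each close to $t_6/D$, with rational coefficients, zeros, and poles. Replace the sixth coordinate by these $D$ coordinates, choosing each weight $\mu_i$ so that $f_i^2=400$. Define $t_5$ by~\eqref{exact}, and split it in the same way, with $f_i^1=-40$ for each part. One of these parts keeps the index $5$.

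We again have $E^\T w=F^\T t$, and we define $Q$ and $g$ as before. The new data are arbitrarily close to those obtained from the old switch by dividing coordinates $5$ and $6$ of $t$ and $\mu$ into equal parts. In particular $g$, which has no positive pole, is uniformly close on $[0,\infty]$ to the old vector with repeated coordinates. So (S1)--(S3) hold.

Finally, put $y^{(k)}=\mu/(F\xi^{(k)}+g(z_{k+1}))$, with unknowns $\xi^{(k)}\in\R^2$. Equations~\eqref{depth} follow from
\[
F^\T y^{(0)}=F^\T t(z_0),\qquad F^\T y^{(k)}=J\xi^{(k-1)}\quad(1\le k\le K+1).
\]
For the unperturbed data, Lemma~\ref{switch} gives a solution with all $y^{(k)}$ positive. The Jacobian is block triangular, with negative definite diagonal blocks $-F^\T\diag((y^{(k)})^2/\mu)F$. Hence this solution persists under a small perturbation.
\end{proof}

\section{Arbitrarily many scalings}

We use the following subdivision of a square matrix. Given positive integers $n_i$, replace the $(i,j)$ entry by an $n_i\times n_j$ block of equal entries with the same sum, and replace $r_i$ by $n_i$ copies of $r_i/n_i$. This operation commutes with each step of the $(r,r)$-scaling.

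\begin{theorem}\label{fixed}
There is an integer $N$ with the following property. For all $n\ge N$ and $L\ge3$, there are a positive $n\times n$ matrix $A$ and a positive vector $r$ such that, in the $(r,r)$-scaling of $A$, every entry outside the last $N-1$ rows and the last $N-1$ columns settles at step $L$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{couple} to the switch of Lemma~\ref{switch}, with $K=L-2$. The size $N$ does not depend on $L$. Subdivide with $n_1=n-N+1$ and $n_i=1$ for $i>1$.
\end{proof}

\begin{theorem}\label{ds}
Let $L\ge3$ and $0<\rho<1$. There are an integer $n$ and a positive $n\times n$ matrix such that, in its doubly stochastic scaling, more than $\rho n^2$ entries settle at step $L$.
\end{theorem}

\begin{proof}
Lemmas~\ref{couple} and~\ref{rational} give a positive matrix and a rational vector $r$, with $r_1>\sqrt\rho\,\sum_ir_i$, for which the $(1,1)$ entry settles at step $L$. Multiplying $r$ by a positive constant multiplies every $A_k$ with $k\ge1$ by that constant, so we may assume that the $r_i$ are integers. Subdivide with $n_i=r_i$. Then $n=\sum_ir_i$, all the target sums are $1$, and the $r_1^2$ entries of the first block settle at step $L$.
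\end{proof}

\end{document}
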